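\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
\newcommand{\one}{\mathbf{1}}
\newcommand{\En}{\mathcal{E}}

\begin{document}
\title{Exact Local Cluster Extraction up to the Sharp Spectral Threshold in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Let $C$ be a vertex set with internal spectral gap at least $\lambda$, and suppose that no vertex sends more than an $\epsilon$ fraction of its degree across the boundary of $C$. We show that if $\epsilon<\lambda/2$, then $C$ can be recovered exactly, with high probability, from any one of its vertices. The rest of the graph is arbitrary. The running time is $\min\{\vol(V),\vol(C)^{1+\epsilon/\lambda}\}$, up to a polynomial in $\log\vol(C)$ and $1/(\lambda-2\epsilon)$. At $\epsilon=\lambda/2$ no algorithm can guarantee a relative error below one half. For the random clusters treated by Lai and Shen, whose theorem gives relative error $O(\epsilon^2)$ when $\epsilon=o(1)$, we obtain zero error for every fixed $\epsilon<1/3$.
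\end{abstract}

\section{Introduction}

In local cluster extraction we are given a graph and a few seed vertices from an unknown cluster $C$, and we are asked for the remaining vertices of $C$. Two quantities govern the difficulty. One is the largest fraction $\epsilon$ of its degree that a vertex sends across the boundary of $C$. The other is the connectivity inside $C$, which we measure by a spectral gap $\lambda$. This paper determines how large $\epsilon$ may be, compared with $\lambda$, for exact extraction from an arbitrary seed.

Our starting point is the least squares method of Lai and Shen \cite{LS}, which develops the compressed sensing approach of \cite{LM}. Their main theorem concerns the smallest of $O(1)$ nearly regular clusters. Under conditions on two intermediate sets computed by the algorithm, it gives relative error $O(\epsilon^2)$ with probability $1-o(1)$ when $\epsilon=o(1)$. The method was developed further in \cite{SLL} and \cite{SK}. The analysis in \cite{SK} still needs a vanishing perturbation of the Laplacian and a bounded number of clusters of linear size.

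Most guarantees for other local methods are also approximate. The analyses of PageRank in \cite{ZLM} and of capacity releasing diffusion in \cite{CRD} need a logarithmic gap between inner and outer connectivity. Kapralov and Kochetkova \cite{KK} allow a sufficiently large constant gap in an arbitrary host graph. They answer queries in sublinear time and misclassify a small fraction of the vertices. Their hypothesis bounds only the total size of the boundary, which is weaker than a bound at each vertex and does not in general determine the cluster. The method of \cite{SGP} is exact when the cluster is a ball in a metric built from side information. Communities defined by conditions at each vertex also appear in \cite{BBBCT}.

The closest exact results that we know are global, and they require every part of a partition to be well connected. Let $r$ be the largest inter-cluster degree divided by the smallest algebraic connectivity of a part. Ling and Strohmer \cite{LiS} recover the partition by a semidefinite program when $r<1/4$. Boedihardjo, Deng and Strohmer \cite{BDS} prove that it is the unique minimum ratio cut when $r<1/2$, and that this constant is optimal. Their algorithmic guarantee needs $r=O(1/\log n)$.

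Our contribution is an algorithm that reaches the constant $1/2$. It recovers $C$ exactly from one arbitrary seed whenever $\epsilon<\lambda/2$ (Theorem \ref{main}). It needs no regularity, no bound on the number of clusters, and no structure outside $C$. For a fixed margin $\lambda-2\epsilon$, its running time is nearly linear in the volume of the graph, and it is also at most $\vol(C)^{1+\epsilon/\lambda}$ up to logarithms (Theorem \ref{time}). Without seeds, it produces a list containing all such clusters in nearly linear time. The threshold cannot be improved (Theorem \ref{sharp}). The result is theoretical: the logarithmic factors have large exponents, and we report no experiments.

Section \ref{prelim} fixes the model and two standard tools. Section \ref{algs} presents the algorithms and proves their correctness, and Section \ref{complexity} bounds their cost. Section \ref{examples} proves sharpness and specializes the result to the settings of \cite{LS} and \cite{BDS}.

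\section{Preliminaries and Models}\label{prelim}

\subsection{Notations and Definitions}

Let $G$ be an undirected weighted graph on $V$ with adjacency matrix $A$. Loops are allowed and there are no isolated vertices. We scale the weights so that every positive weight is at least $1$. Put $d_u=\sum_vA_{uv}$, $D=\mathrm{diag}(d_u)$, $P=D^{-1}A$ and $L=I-P$. For $S\subseteq V$, write $\vol(S)=\sum_{u\in S}d_u$ and $P(u,S)=\sum_{v\in S}P_{uv}$. The total weight of an edge set $F$ is $w(F)$. The edges inside $C$ form $E(C)$, and those leaving $C$ form $\partial C$.

Functions on $V$ carry the inner product $\langle f,g\rangle=\sum_ud_uf_ug_u$ and its norm $\|\cdot\|$. Products of functions are pointwise, and $a_+=\max\{a,0\}$. For $C\subseteq V$ and $u\in C$, define
\[
(L_Cf)_u=\sum_{v\in C}P_{uv}(f_u-f_v),\qquad
\En_C(f)=\sum_{uv\in E(C)}A_{uv}(f_u-f_v)^2,\qquad \En=\En_V .
\]
The operator $L_C$ is self-adjoint on functions on $C$. Its quadratic form is $\En_C$ and its spectrum lies in $[0,2]$.

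An \emph{embedding} $x$ assigns a Euclidean vector $x_u$ to each vertex. We write $x_u\cdot x_v$ and $|x_u|$ for the Euclidean product and length. Quadratic forms, including $\|\cdot\|^2$, extend to embeddings by summing over coordinates.

\begin{definition}
A set $C$ is \emph{$\epsilon$-thin} if $P(u,V\setminus C)\le\epsilon$ for all $u\in C$, and $P(u,C)\le\epsilon$ for all $u\notin C$.
\end{definition}

\subsection{Graph Model Assumptions}

The algorithms are given numbers $\epsilon$ and $\lambda$ with $0\le2\epsilon<\lambda\le2$, and a failure probability $p\in(0,1)$. A nonempty set $C$ is called a \emph{cluster} if it satisfies the following.

\begin{assumption}\label{ass}
(I) The set $C$ is $\epsilon$-thin. (II) On functions orthogonal to $\one_C$, all eigenvalues of $L_C$ are at least $\lambda$.
\end{assumption}

Until Section \ref{examples}, $C$ denotes a fixed cluster, $M=\vol(C)$ and $m=\vol(V)$. Expanding $f$ in eigenfunctions of $L_C$ gives
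\begin{align}
\En_C(f)&\ge\lambda\big(\|f\one_C\|^2-\langle f,\one_C\rangle^2/M\big),\label{poinc}\\
\|L_Cf\|^2&\ge\lambda\,\En_C(f).\label{second}
\end{align}
The second inequality is the classical integrated Bakry--\'Emery form of the spectral gap \cite{BGL}. Table \ref{params} collects the parameters used below.

\begin{table}[h]
\centering
\caption{Parameters}\label{params}
\begin{tabular}{ll}
\hline
$\delta=\lambda-2\epsilon$ & margin, $0<\delta\le2$\\
$\theta=\epsilon+\delta/4$ & relaxed sparsity, $2\theta=\lambda-\delta/2$\\
$\eta=\delta^4/10^4$ & vertex error accepted by the rounding step\\
$t_0=\lceil(6/\lambda)\ln(64m/\eta)\rceil$ & mixing time\\
$\tau=\eta/(1500\,t_0)$ & scale of the edge error\\
$\sigma=(\delta\tau/40)^{20}$ & weight of the reward for stretching an edge\\
$\ell=\lceil(3/\lambda)\ln(136/(\delta\tau^3\sigma^3))\rceil$ & diffusion time of the residual\\
\hline
\end{tabular}
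\end{table}

\subsection{Two Standard Tools}

For $0<h\le1/2$, consider the lazy walks $W=I-hL$ on $V$ and $W_C=I-hL_C$ on $C$.

\begin{lemma}\label{walk}
For $s,u\in C$ and integers $t\ge0$,
\[
W^t(s,u)\ge e^{-th\epsilon/(1-h)}\,W_C^t(s,u),\qquad
\big|W_C^t(s,u)/d_u-1/M\big|\le e^{-th\lambda}.
\]
Moreover, $W_C^t$ has norm at most $e^{-th\lambda}$ on functions orthogonal to $\one_C$.
\end{lemma}

\begin{proof}
On $C\times C$ the two matrices agree off the diagonal. On the diagonal, $W(u,u)\ge1-h$ and $W_C(u,u)\le W(u,u)+h\epsilon$. Hence $W_C\le(1+\frac{h\epsilon}{1-h})W$ entrywise on $C\times C$, which gives the first bound. The nontrivial eigenvalues of $W_C$ lie in $[0,1-h\lambda]$. This gives the norm bound, and the spectral expansion gives $|W_C^t(s,u)/d_u-1/M|\le e^{-th\lambda}/\sqrt{d_sd_u}$. All degrees are at least $1$.
\end{proof}

Call a quadratic form $R(f)=\sum_{u,v}R_{uv}f_uf_v$ \emph{admissible} if its matrix is symmetric and $\sum_v|R_{uv}|\le22\,d_u$ for all $u$. The next lemma is the sketched matrix multiplicative weights method of Arora and Kale \cite{AK}. Appendix \ref{app} proves this version.

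\begin{lemma}\label{mmw}
Let $\emptyset\ne U\subseteq V$ and $\zeta\in(0,1)$. There is a randomized procedure that, in rounds $t=1,\dots,N$, outputs an embedding $x^t$ supported on $U$ with $\|x^t\|\le1$, and then receives an admissible form $R_t$, which may depend on $x^t$. With probability at least $1-p$,
\[
\avg_tR_t(x^t)\ge\avg_tR_t(f)-\zeta\qquad\text{for all $f$ supported on $U$ with $\|f\|\le1$.}
\]
The number $N$, the dimension of the embeddings, and the number of vector operations and products with the $R_t$ are bounded by a polynomial in $1/\zeta$ and $\log(2|U|/p)$.
\end{lemma}

\section{Main Algorithms}\label{algs}

The indicator of a thin set has a sparse gradient at every vertex. The following observation shows that such a function cannot vary on a cluster.

\begin{lemma}\label{key}
Every $\epsilon$-thin set $C'$ that meets $C$ contains $C$. In particular, distinct clusters are disjoint.
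\end{lemma}

\begin{proof}
Let $f=\one_{C'}$ and $u\in C$. The vertices $v$ with $f_v\ne f_u$ have total mass at most $\epsilon$ under $P(u,\cdot)$. By the Cauchy--Schwarz inequality,
$(L_Cf)_u^2\le\epsilon\sum_{v\in C}P_{uv}(f_u-f_v)^2$.
Multiplying by $d_u$, summing, and using \eqref{second} gives
\[
\lambda\En_C(f)\le\|L_Cf\|^2\le2\epsilon\En_C(f).
\]
Thus $\En_C(f)=0$, and $f$ is constant on $C$ by \eqref{poinc}.
\end{proof}

We turn this argument into an algorithm in three steps. First, a convex relaxation of gradient sparsity separates almost all of $\partial C$ from almost all of $E(C)$. Second, a random walk on the retained edges finds a set close to $C$. Third, a rounding procedure removes every remaining error.

\subsection{Sparse Gradient Pursuit}

The relaxation compares pairs of edges at a vertex. To keep the number of pairs small, we divide each neighborhood at random. Let $Q=\lceil8\delta^{-2}\ln(2m/p)\rceil$. Lay the edges at $u$ along an interval of length $d_u$, each with length equal to its weight. Cut the interval into $Q\lceil d_u\rceil$ equal cells, and partition the cells uniformly at random into groups of $Q$. A uniform point of a group determines a neighbor of $u$, so each group defines a probability distribution $\mu$ on at most $2Q$ vertices. Let $\mathcal P_u$ be the family of these $\lceil d_u\rceil$ distributions. Their average is $P(u,\cdot)$.

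Define the \emph{violation} of an embedding $x$ at $u$ by
\begin{equation}\label{psi}
\psi_u(x)=\avg_{\mu\in\mathcal P_u}\sum_a\mu_a\Big[\sum_v\mu_v\big((x_u-x_v)\cdot(x_u-x_a)\big)_+-\theta|x_u-x_a|^2\Big]_+ ,
\end{equation}
and put $\Psi(x)=\sum_ud_u\psi_u(x)$.

\begin{lemma}\label{viol}
\begin{itemize}
\item[(i)] With probability at least $1-p$, $\Psi(\one_C)=0$.
\item[(ii)] Every embedding satisfies $\langle\psi(x),\one_C\rangle\ge\frac\delta2\En_C(x)$.
\item[(iii)] If $\hat x=x\one_{V\setminus Z}$ and $|\hat x_u|^2\le B$ for all $u$, then $\psi_u(\hat x)\le4B$ for all $u$, and $\Psi(\hat x)\le\Psi(x)+12B\vol(Z)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Consider the mass that $\mu\in\mathcal P_u$ puts on the side of $\partial C$ opposite to $u$. It is the mean of $Q$ numbers in $[0,1]$, drawn without replacement from a population of mean at most $\epsilon$. By Hoeffding's inequality \cite{H}, it exceeds $\theta$ with probability at most $e^{-Q\delta^2/8}$. There are at most $2m$ distributions, so with probability at least $1-p$ none of these masses exceeds $\theta$. For $x=\one_C$, the bracket in \eqref{psi} is zero if $a$ and $u$ are on the same side. Otherwise it equals this mass minus $\theta$.

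(ii) For $u\in C$, discard the nonnegative terms with $a\notin C$, then those with $v\notin C$, and drop the positive parts. Jensen's inequality gives
\begin{align*}
\psi_u(x)&\ge\avg_{\mu\in\mathcal P_u}\Big|\sum_{v\in C}\mu_v(x_u-x_v)\Big|^2-\theta\sum_{a\in C}P_{ua}|x_u-x_a|^2\\
&\ge|(L_Cx)_u|^2-\theta\sum_{a\in C}P_{ua}|x_u-x_a|^2 .
\end{align*}
Therefore $\langle\psi(x),\one_C\rangle\ge\|L_Cx\|^2-2\theta\En_C(x)\ge(\lambda-2\theta)\En_C(x)$ by \eqref{second}.

(iii) For $\hat x$, every inner product in \eqref{psi}, and hence every bracket, is at most $4B$. If $u,a\notin Z$, the bracket increases by at most $4B\mu(Z)$ when $x$ is replaced by $\hat x$. Thus
$\psi_u(\hat x)\le\psi_u(x)+4B\big(\one_Z(u)+2P(u,Z)\big)$.
Now sum, using $\sum_ud_uP(u,Z)=\vol(Z)$.
\end{proof}

Given $x$, replace each positive part in $\Psi$ by its argument if that argument is positive at $x$, and by zero otherwise. The result is a quadratic form $\Psi_x$ with
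\[
\Psi_x(x)=\Psi(x),\qquad\Psi_x(f)\le\Psi(f)\quad\text{for all }f.
\]
Under the weights $(d_u/\lceil d_u\rceil)\mu_a\mu_v$, each of $u,a,v$ has the degree vector as its marginal. It follows that the absolute row sums of $\Psi_x$ are at most $(4+4\theta)d_u\le8d_u$. In particular, the forms $R_t$ below are admissible.

An approximate solution of the relaxation has small total violation, but all of it may fall on one small cluster. We therefore record where the violation lies, and solve again on a domain of half the volume around it.

\begin{algo}[\textbf{Sparse Gradient Pursuit}]\label{pursuit}
\emph{Input:} $G$ and $p$. Draw the families $\mathcal P_u$ and set $U=V$. Perform the following phase $\lfloor\log_2(2m)\rfloor$ times, stopping early if $U$ is empty.
\begin{enumerate}
\item Run Lemma \ref{mmw} on $U$ with $\zeta=\sigma\tau$ and failure probability $p/\log_2(2m)$. Rescale its embeddings by $\sqrt{\vol(U)}$, so that $\|x^t\|^2\le\vol(U)$. In round $t$, let $F_t$ consist of the edges $uv$ of $G$ with $|x_u^t-x_v^t|^2<\tau$, and let $Z_t=\{u:|x_u^t|>1/\sigma\}$. Reply with
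\[
R_t(f)=\sigma\sum_{uv\in F_t}A_{uv}(f_u-f_v)^2-\Psi_{x^t}(f)-12\|f\one_{Z_t}\|^2 .
\]
\item With $\hat x^t=x^t\one_{V\setminus Z_t}$, compute the residual
$\rho=\avg_t\big(\frac{2}{\delta\tau}\psi(\hat x^t)+\frac{13}{\sigma}\one_{Z_t}\big)$.
\item With $W=I-L/6$, replace $U$ by $U'=\{u\in V:(W^\ell\rho)_u\ge\frac\tau2e^{-\lambda\ell/10}\}$.
\end{enumerate}
\emph{Output:} all edge sets $F_t$ from all phases.
\end{algo}

We measure the quality of an edge set by $\err(F)=w(E(C)\setminus F)+w(\partial C\cap F)$. We say that $U$ \emph{covers} $C$ if $\vol(C\setminus U)\le\sigma\tau M$.

\begin{lemma}\label{phase}
Suppose $\Psi(\one_C)=0$, and consider a phase in which the conclusion of Lemma \ref{mmw} holds. Then $\vol(U')\le\vol(U)/2$. If $U$ covers $C$, then either $\err(F_t)\le16\tau M$ for some $t$, or $U'$ covers $C$.
\end{lemma}

\begin{proof}
Only edges that meet $U$ have nonzero length in $x^t$, so the first term of $R_t(x^t)$ is at most $\sigma\tau\vol(U)$. Lemma \ref{viol}(iii) with $B=\sigma^{-2}$ gives $\Psi(\hat x^t)\le\Psi(x^t)+12\|x^t\one_{Z_t}\|^2$. Hence
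\[
R_t(x^t)\le\sigma\tau\vol(U)-\Psi(\hat x^t).
\]
Apply Lemma \ref{mmw} first with $f=0$ and then with unit vectors. For all $f$ supported on $U$, we obtain
\begin{equation}\label{regret}
\avg_t\Psi(\hat x^t)\le2\sigma\tau\vol(U),\qquad\avg_tR_t(f)\le2\sigma\tau\|f\|^2 .
\end{equation}

\emph{The new domain is small.} We have $\vol(Z_t)\le\sigma^2\vol(U)$ and $\psi_u(\hat x^t)\le4\sigma^{-2}$. Together with \eqref{regret} and $\delta\le2$, these give
\begin{equation}\label{rho}
\langle\rho,\one\rangle\le\frac{30\sigma}{\delta}\vol(U),\qquad0\le\rho_u\le\frac{34}{\delta\tau\sigma^2}.
\end{equation}
By the choice of $\ell$,
\[
e^{\lambda\ell/10}\le e^{0.2}\Big(\frac{136}{\delta\tau^3\sigma^3}\Big)^{0.3}\le6\,\delta^{-0.3}(\tau\sigma)^{-0.9}.
\]
Since $\langle W^\ell\rho,\one\rangle=\langle\rho,\one\rangle$, Markov's inequality yields
\[
\frac{\vol(U')}{\vol(U)}\le\frac{60\sigma}{\delta\tau}e^{\lambda\ell/10}
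\le360\,\delta^{-1.3}\tau^{-1.9}\sigma^{0.1}=\frac{360}{1600}\,\delta^{0.7}\tau^{0.1}\le\frac12 .
\]

\emph{The residual controls the error.} Suppose $U$ covers $C$, and take $f=\one_{C\cap U}$. Lemma \ref{viol}(iii), applied to $\one_C$ with $Z=C\setminus U$, gives $\Psi_{x^t}(f)\le\Psi(f)\le12\sigma\tau M$. Thus
\[
R_t(f)\ge\sigma\big(w(\partial C\cap F_t)-\sigma\tau M\big)-12\sigma\tau M-12\vol(C\cap Z_t).
\]
It follows from \eqref{regret} that
\[
\avg_tw(\partial C\cap F_t)\le15\tau M+\frac{12}\sigma\avg_t\vol(C\cap Z_t).
\]
An edge of $E(C)\setminus F_t$ either meets $Z_t$ or has squared length at least $\tau$ in $\hat x^t$. By Lemma \ref{viol}(ii),
\[
w(E(C)\setminus F_t)\le\vol(C\cap Z_t)+\frac2{\delta\tau}\langle\psi(\hat x^t),\one_C\rangle .
\]
Adding the two estimates gives $\avg_t\err(F_t)\le(15\tau+\bar\rho)M$, where $\bar\rho=\langle\rho,\one_C\rangle/M$. If $\bar\rho\le\tau$, the first alternative holds.

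\emph{A large residual keeps $C$ covered.} Suppose $\bar\rho>\tau$, and let $g=W_C^\ell(\rho|_C)$ with $h=1/6$. By Lemma \ref{walk},
\[
\|g-\bar\rho\one_C\|^2\le e^{-\lambda\ell/3}\|\rho\one_C\|^2\le e^{-\lambda\ell/3}\,\bar\rho M\max_u\rho_u .
\]
Chebyshev's inequality and \eqref{rho} give
\[
\vol\{u\in C:g_u<\bar\rho/2\}\le\frac{136}{\delta\tau^2\sigma^2}\,e^{-\lambda\ell/3}M\le\sigma\tau M .
\]
Every other $u\in C$ satisfies $(W^\ell\rho)_u\ge e^{-\epsilon\ell/5}g_u\ge\frac\tau2e^{-\lambda\ell/10}$, by Lemma \ref{walk} and $\epsilon<\lambda/2$. Hence $U'$ covers $C$.
\end{proof}

\begin{theorem}\label{edges}
With probability at least $1-2p$, Algorithm \ref{pursuit} outputs an edge set $F$ with $\err(F)\le16\tau M$.
\end{theorem}

\begin{proof}
With this probability, Lemma \ref{phase} applies to every phase. The first domain $V$ covers $C$. The last domain has volume less than $1$, so it is empty and does not cover $C$. Therefore in some phase $U$ covers $C$ and $U'$ does not. That phase produces $F$.
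\end{proof}

\begin{remark}
The inner products in \eqref{psi} are those of the triangle inequalities in \cite{ARV}. Semidefinite embeddings were used to recover planted cuts approximately in \cite{MMV}, and were combined with multiplicative weights for semi-random partitioning in \cite{CDM}. Here the constant $1/2$ comes from imposing the constraint \eqref{psi} at each vertex.
\end{remark}

\subsection{Random Walk Threshold}

We use the truncated walk of Spielman and Teng \cite{ST} for two purposes. On $G$ it finds a superset of $C$, as in \cite{LM,LS}. On the edges retained by Algorithm \ref{pursuit}, the boundary is small compared with the inverse mixing time. This is the regime studied in \cite{ZLM}, and there the walk finds a close approximation of $C$.

\begin{algo}[\textbf{Random Walk Threshold}]\label{rwt}
\emph{Input:} a graph, a vertex $s$, and parameters $h,t,\xi$.
\begin{enumerate}
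\item Let $q$ be the row vector with unit mass at $s$.
\item Repeat $t$ times: set to zero every entry with $q_u<\xi d_u/t$, then replace $q$ by $qW$.
\end{enumerate}
\emph{Output:} $S=\{u:q_u\ge\xi d_u\}$.
\end{algo}

Each truncation removes at most $\xi/t$ times the degree vector, and the degree vector is stationary for $W$. So the final vector satisfies $W^t(s,u)-\xi d_u\le q_u\le W^t(s,u)$. Consequently
\begin{equation}\label{sandwich}
\{u:W^t(s,u)\ge2\xi d_u\}\subseteq S\subseteq\{u:W^t(s,u)\ge\xi d_u\},\qquad\vol(S)\le1/\xi .
\end{equation}

\begin{lemma}\label{superset}
Let $s\in C$ and $\hat M\ge M$. Run Algorithm \ref{rwt} on $G$ with
\[
h=\frac1{2+\ln\hat M},\qquad t=\Big\lceil\frac{\ln(2\hat M)}{h\lambda}\Big\rceil,\qquad\xi=\frac{e^{-th\epsilon/(1-h)}}{4\hat M}.
\]
Its output $\Omega$ contains $C$, and $\vol(\Omega)\le1/\xi=O(\hat M^{1+\epsilon/\lambda})$.
\end{lemma}

\begin{proof}
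For $u\in C$, Lemma \ref{walk} gives $W_C^t(s,u)\ge d_u/(2M)$, and then $W^t(s,u)\ge2\xi d_u$. Now use \eqref{sandwich} and
\[
\frac{th\epsilon}{1-h}\le(1+2h)\Big(\frac\epsilon\lambda\ln(2\hat M)+h\epsilon\Big)=\frac\epsilon\lambda\ln\hat M+O(1).\qedhere
\]
\end{proof}

Let $G_F$ be obtained from $G$ by replacing each non-loop edge outside $F$ with loops of the same weight at its two ends. This preserves all degrees.

\begin{theorem}\label{approx}
Suppose $\err(F)\le16\tau M$ and $M\le K<2M$. Then a subset of $C$ of volume at least $M/2$ consists of vertices $s$ with the following property. Algorithm \ref{rwt}, run on $G_F$ from $s$ with $h=1/6$, $t=t_0$ and $\xi=1/(4K)$, returns a set $S$ with $\vol(S\triangle C)\le\eta\vol(S)$.
\end{theorem}

\begin{proof}
Let $W_F$ be the lazy walk on $G_F$. Extend $W_C$ by zero, and put $\pi_u=d_u\one_C(u)/M$. In this proof $\|\cdot\|_1$ is the unweighted $\ell_1$ norm. For $u\in C$, let $b_u$ be the weight of the edges at $u$ that are counted by $\err(F)$. Row $u$ of $W_F-W_C$ has $\ell_1$ norm at most $b_u/(3d_u)$. The mean of this bound under $\pi$ is at most $2\err(F)/(3M)\le11\tau$.

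Use the identity $W_F^{t}-W_C^{t}=\sum_{j<t}W_C^j(W_F-W_C)W_F^{t-1-j}$. Since $\pi W_C=\pi$ and $W_F$ is stochastic,
\[
\sum_s\pi_s\big\|W_F^{t_0}(s,\cdot)-W_C^{t_0}(s,\cdot)\big\|_1\le11t_0\tau .
\]
On a set of $\pi$-measure at least $1/2$, this distance is therefore at most $22t_0\tau\le\eta/64$. Lemma \ref{walk} gives $\|W_C^{t_0}(s,\cdot)-\pi\|_1\le Me^{-\lambda t_0/6}\le\eta/64$. Hence $\|W_F^{t_0}(s,\cdot)-\pi\|_1\le\eta/32$ for these $s$.

By \eqref{sandwich}, every $u\in S\triangle C$ has $|W_F^{t_0}(s,u)-\pi_u|\ge d_u/(8M)$. Thus $\vol(S\triangle C)\le\eta M/4$. In particular $\vol(S)\ge M/2$, and the claim follows.
\end{proof}

\subsection{Exact Rounding}

The analysis in \cite{LS} assumes that a certain large set $T$ lies entirely in the cluster. We now construct a set with this property. The difficulty is that $S\setminus C$ may contain small dense pieces that are attached to $C$. We first compute a potential $z$ of small total mass that makes every such piece unstable. Projected gradient descent then erases them and keeps most of $C$. Below, $\clip$ denotes the entrywise projection onto $[0,1]$.

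\begin{algo}[\textbf{Exact Rounding}]\label{round}
\emph{Input:} $G$, a nonempty set $S$ of volume $m_S$, and $p$.
\begin{enumerate}
\item Run Lemma \ref{mmw} on $S$ with $\zeta=\eta$. In round $t$, choose $z^t\in[0,1]^S$ to maximize $\sum_ud_uz_u^t|x_u^t|^2$ subject to $\langle z^t,\one\rangle\le\eta m_S$. Reply with
\[
R_t(f)=(\lambda-8\eta)\|f\|^2-\En(f)-\lambda\langle z^t,f^2\rangle-\frac8{m_S}\langle f,\one_S\rangle^2 .
\]
Put $z=\avg_tz^t$, extended by zero outside $S$.
\item Starting from $y=\one_S$, repeat $\lceil(16/\delta)\ln(4m_S)\rceil$ times
\[
y\leftarrow\one_S\,\clip\Big(y-\tfrac14\big(Ly+\lambda zy-2\theta y+\epsilon\one\big)\Big).
\]
\item Let $T=\{u:y_u>1/2\}$. While some $u\notin T$ has $P(u,T)>\epsilon$, add $u$ to $T$. Abort if $\vol(T)$ would exceed $2m_S$.
\end{enumerate}
\emph{Output:} $T$ if it is nonempty and $\epsilon$-thin, and nothing otherwise.
\end{algo}

\begin{theorem}\label{exact}
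If $\vol(S\triangle C)\le\eta m_S$, then Algorithm \ref{round} outputs $C$ with probability at least $1-p$.
\end{theorem}

\begin{proof}
Put $J=S\setminus C$, and note that $m_S/2\le M\le2m_S$.

\emph{The potential.} For $f$ supported on $S$, we have $\langle f,\one_C\rangle=\langle f,\one_S\rangle-\langle f,\one_J\rangle$. Therefore
$\langle f,\one_C\rangle^2\le2\langle f,\one_S\rangle^2+2\eta m_S\|f\|^2$.
Since $\En\ge\En_C$ and $\lambda/M\le4/m_S$, inequality \eqref{poinc} gives
\[
\En(f)+\lambda\langle\one_J,f^2\rangle+\frac8{m_S}\langle f,\one_S\rangle^2\ge(\lambda-8\eta)\|f\|^2 .
\]
The vector $\one_J$ is feasible in the choice of $z^t$, so $R_t(x^t)\le0$. The absolute row sums of $R_t$ are at most $14d_u$, so $R_t$ is admissible. With probability at least $1-p$, Lemma \ref{mmw} gives $\avg_tR_t(f)\le\eta\|f\|^2$ for all $f$ supported on $S$. Assume this holds. If $g$ is supported on $J$, then $\langle g,\one_S\rangle^2\le\eta m_S\|g\|^2$, and so
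\begin{equation}\label{unstable}
\En(g)+\lambda\langle z,g^2\rangle\ge(\lambda-17\eta)\|g\|^2\ge(2\theta+\delta/4)\|g\|^2 .
\end{equation}

\emph{Step 2 outside $C$.} Let $g=y\one_J$, and use a prime for the next iterate. For $u\in J$, thinness gives $(Ly)_u\ge(Lg)_u-\epsilon$. Hence
\[
0\le g'_u\le\Big(g_u-\tfrac14\big((Lg)_u+\lambda z_ug_u-2\theta g_u\big)\Big)_+ .
\]
By \eqref{unstable}, the compression of $L+\lambda\,\mathrm{diag}(z)-2\theta I$ to $J$ has spectrum in $[\delta/4,4]$. Thus $\|g'\|\le(1-\delta/16)\|g\|$. Initially $\|g\|\le\sqrt{m_S}$, so at the end $\|g\|\le1/4$. All degrees are at least $1$, and therefore Step 3 begins with $T\subseteq C$.

\emph{Step 2 inside $C$.} Let $r=(\one-y)\one_C$. We prove by induction that
\begin{equation}\label{inside}
\|r\|\le12\sqrt{\eta m_S}/\delta .
\end{equation}
This holds initially. The right side is at most $0.17\,\delta\sqrt M$. So, under \eqref{inside}, the mean $\bar r=\langle r,\one_C\rangle/M$ satisfies $\lambda\bar r\le\delta/2=2\theta-2\epsilon$. For $u\in C\cap S$, thinness gives $(Ly)_u\le-(L_Cr)_u+\epsilon$. Hence
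\begin{align*}
0\le r'_u&\le\Big(r_u-\tfrac14\big((L_Cr)_u-2\theta r_u+2\theta-2\epsilon\big)+\tfrac\lambda4z_u\Big)_+\\
&\le\Big(r_u-\tfrac14\big((L_Cr)_u+\lambda\bar r-2\theta r_u\big)\Big)_++\tfrac12z_u .
\end{align*}
On $C\setminus S$ we have $r'=1$. By Assumption \ref{ass}(II), the self-adjoint operator $r\mapsto L_Cr+\lambda\bar r\one_C-2\theta r$ has spectrum in $[\delta/2,2]$. Also, $\|z\|^2$ and $\vol(C\setminus S)$ are at most $\eta m_S$. Therefore
\[
\|r'\|\le(1-\delta/8)\|r\|+\tfrac32\sqrt{\eta m_S},
\]
which completes the induction. At the start of Step 3, it follows that $\vol(C\setminus T)\le4\|r\|^2\le4(0.34)^2M<M/2$.

\emph{Step 3.} While $T\subseteq C$, thinness prevents the addition of any vertex outside $C$. In particular, the step does not abort. Suppose it stops with $Y=C\setminus T$ nonempty. Then \eqref{poinc} gives
\[
\epsilon\vol(Y)\ge\sum_{u\in Y}d_uP(u,T)=\En_C(\one_Y)\ge\lambda\vol(Y)\frac{\vol(T)}M>\frac\lambda2\vol(Y),
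\]
a contradiction. Hence $T=C$.
\end{proof}

\begin{remark}
Step 1 is related to the multiplicative weights filters of robust statistics \cite{DHL}. Step 2 is a box-constrained version of the graph Ginzburg--Landau dynamics of \cite{BF}, with the potential added. Step 3 resembles the decoding of expander codes \cite{SS}.
\end{remark}

\subsection{Global Cluster Extraction}

The three subroutines together find clusters without any seed.

\begin{algo}[\textbf{Cluster Listing}]\label{list}
\emph{Input:} $G$ and $p$.
\begin{enumerate}
\item Run Algorithm \ref{pursuit} with failure parameter $p/4$.
\item For each resulting $F$ and each $K\in\{1,2,4,\dots\}$ with $K<2m$, sample $\lceil(4m/K)\ln(4/p)\rceil$ vertices independently, with probabilities proportional to their degrees. From each one, run Algorithm \ref{rwt} on $G_F$ with the parameters of Theorem \ref{approx}.
\item Apply Algorithm \ref{round}, in the graph $G$ and with failure parameter $p/4$, to every nonempty set obtained.
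\end{enumerate}
\emph{Output:} the list of sets returned in Step 3.
\end{algo}

\begin{theorem}\label{global}
With probability at least $1-p$, the list contains $C$. In that case, for every $s\in C$, the smallest listed set containing $s$ is $C$. If $p$ is replaced by $p/m$, then with probability at least $1-p$ this holds for all clusters at once.
\end{theorem}

\begin{proof}
By Theorem \ref{edges}, Step 1 produces a set $F$ with $\err(F)\le16\tau M$, except with probability $p/2$. Fix this $F$ and the value $K\in[M,2M)$. Each sample is one of the vertices in Theorem \ref{approx} with probability at least $M/(2m)\ge K/(4m)$. So all samples miss with probability at most $p/4$. By Theorem \ref{exact}, the first successful sample leads to $C$, except with probability $p/4$.

Every listed set is $\epsilon$-thin, so the second claim follows from Lemma \ref{key}. The same lemma shows that there are at most $|V|\le m$ clusters, and a union bound gives the last claim.
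\end{proof}

\subsection{From Global to Local}

A seed allows us to confine the computation to a small part of the graph.

\begin{algo}[\textbf{Exact Local Cluster Extraction}]\label{local}
\emph{Input:} $G$, a seed $s$, a volume bound $\hat M$, and $p$.
\begin{enumerate}
\item Compute $\Omega$ as in Lemma \ref{superset}.
\item Form the graph induced on $\Omega$, and turn each edge leaving $\Omega$ into a loop of the same weight.
\item Run Algorithm \ref{list} on this graph, with $m=\vol(\Omega)$.
\end{enumerate}
\emph{Output:} the smallest listed set $C^\#$ containing $s$, or $\emptyset$ if there is none.
\end{algo}

\begin{theorem}[Main theorem]\label{main}
Let $G$ be any graph, and let $C$ satisfy Assumption \ref{ass} with $\epsilon<\lambda/2$. For every seed $s\in C$ and every $\hat M\ge\vol(C)$, the output of Algorithm \ref{local} satisfies
\[
\mathbb P\big(C^\#=C\big)\ge1-p .
\]
\end{theorem}

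\begin{proof}
By Lemma \ref{superset}, $C\subseteq\Omega$. Step 2 preserves the degrees and the operator $L_C$, and it creates no edge across the boundary of $C$. So $C$ is a cluster of the new graph, and Theorem \ref{global} applies.
\end{proof}

\section{Computational Complexity}\label{complexity}

We count real arithmetic operations and random samples, and assume access to degrees and adjacency lists. The notation $\widetilde O(X)$ hides a fixed polynomial in $1/\delta$ and $\log(2X/p)$. Since weights are at least $1$, a set $S$ meets at most $\vol(S)$ edges.

\begin{theorem}\label{time}
Algorithm \ref{list} takes $\widetilde O(\vol(V))$ operations. Algorithm \ref{local} takes
\[
\min\big\{\vol(V),\,\hat M^{1+\epsilon/\lambda}\big\}\cdot\mathrm{poly}\Big(\frac1{\lambda-2\epsilon},\ \log\frac{2\hat M}{p}\Big)
\]
operations, where the polynomial is universal.
\end{theorem}

\begin{proof}
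As $\lambda\ge\delta$, the quantities $Q,t_0,\ell,1/\eta,1/\tau,1/\sigma$ are bounded by fixed polynomials in $1/\delta$ and $\log(2m/p)$. The expression $\Psi$ has $O(mQ^2)$ terms. By Lemma \ref{mmw}, Algorithm \ref{pursuit} therefore costs $\widetilde O(m)$, and the number of edge sets it returns is bounded by such a polynomial.

After each truncation in Algorithm \ref{rwt}, the support of $q$ has volume at most $t/\xi$. So that algorithm performs $O(t^2/\xi)$ updates, and also at most $O(tm)$.

Algorithm \ref{round} costs $\widetilde O(m_S)$. Indeed, $z^t$ is found by sorting, and the restriction of $R_t$ to $S$ is a sparse matrix plus a matrix of rank one. Step 2 only examines edges that meet $S$. Step 3 and the thinness test maintain the values $P(u,T)$ by scanning the edges of a set of volume at most $2m_S$.

For a fixed pair $(F,K)$, Algorithm \ref{list} treats $O((m/K)\ln(4/p))$ sets, each of volume at most $4K$. Their total cost is $\widetilde O(m)$. Summing over $F$ and $K$ proves the first claim. The second follows because $\vol(\Omega)\le\min\{\vol(V),O(\hat M^{1+\epsilon/\lambda})\}$ by Lemma \ref{superset}.
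\end{proof}

\begin{remark}
For unweighted graphs, $\vol(V)\le|V|d_{\max}$. For a fixed margin, the cost is thus within logarithmic factors of the bound $O(|V|d_{\max}+|V|\log|V|)$ in \cite{LS}. If $\hat M=O(M)$, it is also $\widetilde O(M^{3/2})$ however large the graph is. It is $M^{1+o(1)}$ if in addition $\epsilon=o(1)$, $\lambda$ is bounded below and $p\ge M^{-O(1)}$. We do not know whether $\widetilde O(M)$ is attainable throughout the range $\epsilon<\lambda/2$.
\end{remark}

\section{Examples}\label{examples}

\subsection{Sharpness of the Threshold}

The following construction adapts the four-block example that was used for ratio cuts in \cite{BDS}.

\begin{theorem}\label{sharp}
Let $0<\epsilon\le1/3$ and $\lambda=2\epsilon$. There are arbitrarily large regular graphs containing intersecting sets $C$ and $C'$ with $|C|=|C'|=|C\triangle C'|$, such that both sets and their complements satisfy (I) and (II). Consequently, given seeds in $C\cap C'$, every algorithm has relative error at least $1/2$ with probability at least $1/2$ for one of the two targets.
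\end{theorem}

\begin{proof}
Take four blocks $V_{00},V_{01},V_{10},V_{11}$ of equal size. Give weight $(1-2\epsilon)/\epsilon$ to all pairs within a block, including loops. Give weight $1$ to pairs in blocks whose labels differ in exactly one position. Let $C=V_{00}\cup V_{01}$ and $C'=V_{00}\cup V_{10}$.

Each vertex sends exactly an $\epsilon$ fraction of its degree across $\partial C$. On functions that are constant on blocks, $L_C$ has eigenvalues $0$ and $2\epsilon$. On functions with sum zero on each block, it equals $(1-\epsilon)I$, and $1-\epsilon\ge2\epsilon$. By symmetry the same holds for $C'$ and the complements.

The algorithm receives the same input for both targets, and every output $S$ satisfies $|S\triangle C|+|S\triangle C'|\ge|C|$.
\end{proof}

\subsection{The Model of Lai and Shen}

Suppose $V$ is partitioned, and let $\epsilon\ge\max_ud_u^{out}/d_u$, where $d_u^{out}$ is the weight from $u$ to other parts. This maximum is the parameter $\epsilon_{\max}$ of \cite{LS}. Every part $C$ is then $\epsilon$-thin. Let $\lambda^{in}$ be the spectral gap of the random walk on the subgraph induced by $C$. Internal degrees are at least $(1-\epsilon)d_u$, so
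\[
\En_C(f)\ge(1-\epsilon)\lambda^{in}\min_c\sum_{u\in C}d_u(f_u-c)^2 .
\]
Thus Theorem \ref{main} gives exact recovery whenever
\[
\epsilon<\frac{\lambda^{in}}{2+\lambda^{in}} .
\]

No spectral gap is assumed in \cite{LS}, but the proof of the conditioning lemma there treats each cluster as a random graph with given degrees. Some such hypothesis is needed. As $\epsilon\to0$, the graphs of Theorem \ref{sharp} are regular, have two clusters and have $\epsilon_{\max}=o(1)$, yet recovery fails.

If the target induces an Erd\H{o}s--R\'enyi or Chung--Lu graph with minimum expected degree $\omega(\log|C|)$, then $\lambda^{in}\ge1-o(1)$ with probability $1-o(1)$ \cite{CR}. In this case recovery is exact for every fixed $\epsilon<1/3$, even if an adversary chooses all other edges subject to thinness. At $\epsilon=1/3$, the two targets in Theorem \ref{sharp} induce complete graphs with loops, so even $\lambda^{in}=1$ does not suffice there.

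\subsection{Minimum Ratio Cuts}

Suppose we are given $b$ and $\nu$ such that $d_u^{out}\le b$ for all $u$, and every part has algebraic connectivity at least $\nu$ for the unnormalized Laplacian. Add loops to make every degree equal to $\Delta=d_{\max}+1$. Each part then satisfies (I) and (II) with $\epsilon=b/\Delta$ and $\lambda=\nu/\Delta$.

If $b<\nu/2$, Theorems \ref{global} and \ref{time} recover the whole partition without seeds and without the number of parts. The cost is $|V|\Delta$ times a polynomial in $\Delta/(\nu-2b)$ and $\log(|V|\Delta/p)$. By \cite[Theorem 2.2]{BDS}, under this condition the partition is the unique minimum ratio cut with that number of parts. The range of guaranteed recovery thus grows from $b<\nu/4$ in \cite{LiS} to the optimal range $b<\nu/2$.

\appendix
\section{Proof of Lemma \ref{mmw}}\label{app}

We follow \cite{AK}. Put $\kappa=22$ and $n=|U|+1$. Let $H_t$ be the restriction of $D^{-1/2}R_tD^{-1/2}$ to $U$, bordered by one zero row and column. Admissibility implies that its operator norm is at most $\kappa$. Set
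\[
\gamma=\frac\zeta{4\kappa^2},\qquad N=\Big\lceil\frac{4\ln n}{\gamma\zeta}\Big\rceil,\qquad Y_t=\exp\Big(\gamma\sum_{j<t}H_j\Big),\qquad X_t=\frac{Y_t}{\tr Y_t}.
\]
The Golden--Thompson inequality, and $e^a\le1+a+a^2$ for $|a|\le1$, give
\[
\tr Y_{t+1}\le\tr\big(Y_te^{\gamma H_t}\big)\le\tr Y_t\cdot\exp\big(\gamma\tr(H_tX_t)+\gamma^2\kappa^2\big).
\]
Multiplying over $t$ and taking logarithms yields
\[
\lambda_{\max}(\avg_tH_t)\le\avg_t\tr(H_tX_t)+\gamma\kappa^2+\frac{\ln n}{\gamma N}\le\avg_t\tr(H_tX_t)+\frac\zeta2 .
\]
Because of the zero row, the left side is nonnegative. It therefore bounds $\avg_tR_t(f)$ for every $f$ supported on $U$ with $\|f\|\le1$. It remains to produce $x^t$ with $|R_t(x^t)-\tr(H_tX_t)|\le\zeta/2$.

Let $\xi$ be a sufficiently small constant multiple of $\zeta$. The Taylor polynomial $E_t$ of $\exp(\frac\gamma2\sum_{j<t}H_j)$ of degree $O(\gamma\kappa N+\log(1/\xi))$ satisfies $(1-\xi)Y_t\preceq E_t^2\preceq(1+\xi)Y_t$. Draw a fresh $n\times k$ standard Gaussian matrix $\Gamma$, and put $B_t=E_t\Gamma/\|E_t\Gamma\|_F$. For $u\in U$, let $x_u^t$ be row $u$ of $B_t$ divided by $\sqrt{d_u}$. Then $\|x^t\|\le1$.

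Condition on the previous rounds. For a fixed nonzero vector $b$, the ratio $|b^\top E_t\Gamma|^2/(k|E_tb|^2)$ has the law of $\chi_k^2/k$. It lies in $[1-\xi,1+\xi]$ except with probability $2e^{-k\xi^2/8}$. Take $k=O(\xi^{-2}\log(nN/p))$. With probability at least $1-p$, this holds in all rounds for all coordinate vectors $e_i$ and all nonzero vectors $e_u/\sqrt{d_u}\pm e_v/\sqrt{d_v}$. For these vectors $b$, we then have $|b^\top B_t|^2=(1+O(\xi))\,b^\top X_tb$. By polarization,
\[
\Big|x_u^t\cdot x_v^t-\frac{X_t(u,v)}{\sqrt{d_ud_v}}\Big|\le O(\xi)\Big(\frac{X_t(u,u)}{d_u}+\frac{X_t(v,v)}{d_v}\Big).
\]
Summing against the absolute entries of $R_t$ gives $|R_t(x^t)-\tr(H_tX_t)|=O(\xi\kappa)\le\zeta/2$. This holds simultaneously for all admissible replies, so the reply may depend on $x^t$. Finally, Horner's rule computes $E_t\Gamma$ with a number of products polynomial in $N$, $k$ and the degree of $E_t$. \qed

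\end{document}
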